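# IDENTIFICATION AND EFFICIENT ESTIMATION IN GENERALIZED VARYING-COEFFICIENT MODELS WITH UNKNOWN LINK AND VARIANCE FUNCTIONS AND FINELY SPACED DISCRETE COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Covariates with finite support generally fail to identify a single-index model with an unknown link. We show that varying coefficients can remove this obstacle. In the model $E(Y\mid X,U)=g\{X'\beta(U)\}$ with continuous $U$, let $X$ range over a fixed, sufficiently fine, finite grid, and let one finely spaced covariate have a positive, nonconstant coefficient. The other covariates may be categorical if the link is monotone. Under smoothness, nondegeneracy and overlap conditions, $\beta$ is point identified, as is $g$ on a prescribed interior interval, provided the coefficient functions are not proportional. Both are locally Lipschitz functions of the regression function in Sobolev norms of order $0<|\sigma|<1/2$. The linearized inequality fails on every finite grid for proportional coefficients, and it can fail at $\sigma=0$. We construct estimators of the link, coefficient and variance functions that attain the optimal one-dimensional rate. We also construct root-$n$ estimators of linear functionals that are efficient in exponential families, without knowledge of the variance function. The required spacing depends on the true functions but not on the sample size. Our proof does not give its numerical value.

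*Key words and phrases:* Defect measures, discrete covariates, generalized varying-coefficient models, identifiability, quasi-likelihood, semiparametric efficiency.

## 1. Introduction

Generalized varying-coefficient models let the effects of covariates $X\in\mathbb R^d$ change with a continuous variable $U$. A wrong link or variance function can distort these effects. For this reason, Lin et al. (2022) studied the model

$$
\mu=E(Y\mid X,U)=g\{X'\beta(U)\},\qquad \operatorname{Var}(Y\mid X,U)=V(\mu), \tag{1.1}
$$

in which $g$, $\beta$ and $V$ are all unknown. They obtained one-dimensional rates and efficient estimators of linear functionals. Their Conditions (A5) and (A7) assume that the population estimating equations have a unique root, and that certain linearized operators have bounded inverses. This leaves open which designs actually reveal the link.

The question matters because covariates such as age in years, a credit score, or the number of credit cards, all of which appear in their loan data, take finitely many values. If $\beta$ is constant and $X$ has finite support, a small change in $\beta$ can generally be absorbed by changing $g$ at finitely many points. Single-index theory therefore requires a continuous covariate (Ichimura (1993); see also Bierens and Hartog (1988)). It is not clear that $U$ can replace this covariate, because $U$ brings $d$ unknown functions with it.

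Two earlier works, Kuruwita, Kulasekera and Gallagher (2011) and Zhang, Li and Xia (2015), estimate the link in varying-coefficient models by kernel methods. Chiou and Müller (1998) treat unknown link and variance functions with constant coefficients. For additive models with an unknown link, Horowitz and Mammen (2007) estimate the regression function at the optimal rate under any design, but use a covariate density bounded away from zero to recover its components. To our knowledge, identification, optimal rates and root-$n$ estimability have not been derived for (1.1) with finitely supported $X$.

We prove all three for a fixed grid that is sufficiently fine. One covariate must have closely spaced levels and a positive, nonconstant coefficient. The others may be dummies if the link is monotone. Apart from regularity and overlap conditions, we require only that the coefficient functions are not proportional. No unique root or operator inverse is assumed. Indeed, when $\beta$ is linear and no index curve is constant, the linearized model has no bounded inverse in $L^2$ or in the supremum norm, however fine the grid. We show that it does have one in Sobolev norms of small positive order and of small negative order. The positive order gives the optimal rate, with no logarithmic loss. The negative order gives a finite information bound.

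Functional equations have been used to obtain identification from discrete instruments in triangular models (Torgovitsky (2015); D'Haultfœuille and Février (2015)). Paneah (2004) studied Cauchy-type equations restricted to curves, and Christ (2022) proved quantitative results for related equations on planar domains. Our main tool is different. It is the defect measure of Tartar (1990) and Gérard (1991), used in a contradiction argument of the kind familiar in control theory (Lebeau (1996)).

Section 2 formulates the model and defines the estimators. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2. Estimation of the Model

### 2.1. Model formulation

We observe $n$ independent copies of $(Y,X,U)$ satisfying (1.1), with $U\in[0,1]$ and $d\ge2$. Write $x=(t,w)$, where $t$ is the first coordinate, and let

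$$S=[-1,1]\times\mathcal W .$$

Here $\mathcal W\subset[-1,1]^{d-1}$ is compact and spans $\mathbb R^{d-1}$. It may be a cube, or a finite set coding an intercept and dummies. The support of $X$ is a **finite** set $\mathcal X\subset S$. We call $\mathcal X$ an $\epsilon$-net if every point of $S$ is within distance $\epsilon$ of it. When $\mathcal W$ is finite, only $t$ needs many levels.

If some vector $e$ satisfies $x'e=1$ on $S$, the model has an intercept, $e$ is unique, and $e_1=0$. Otherwise set $e=0$. We fix scale and location by

$$
\int_0^1\beta_1(u)\,du=1,\qquad \int_0^1e'\beta(u)\,du=0. \tag{2.1}
$$

Fix an integer $s\ge2$ and a constant $B>1$. Let $\Theta$ consist of the pairs $\theta=(g,\beta)$, with $g$ defined on $[-dB,dB]$, such that (2.1) holds, $\beta_1\ge1/B$, and the weak derivatives of orders $0,\dots,s$ of $g$ and each $\beta_j$ are bounded by $B$. If $\mathcal W$ is not connected, we also require $g$ to be nondecreasing. The set $\Theta$ is convex, and compact in $C^1$. Let $\mathcal V$ consist of the functions $V\ge1/B$ on $[-B,B]$ with the same derivative bounds.

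Put $m_\theta(x,u)=g\{x'\beta(u)\}$. Let $\mathcal T$ be the space of Lipschitz pairs $\eta=(\phi,\gamma)$ with $\int\gamma_1=\int e'\gamma=0$. With a dot denoting differentiation, the linearized model is

$$
D_\theta\eta(x,u)=\phi\{x'\beta(u)\}+\dot g\{x'\beta(u)\}\,x'\gamma(u).
$$

For $|\sigma|<1/2$ and compactly supported $f$ with Fourier transform $\mathcal Ff$, let

$$\|f\|_\sigma^2=\frac1{2\pi}\int|\xi|^{2\sigma}|\mathcal Ff(\xi)|^2d\xi .$$

Thus $\|\cdot\|_0$ is the $L^2$ norm. Functions on an interval are extended by zero. Given a compact interval $J$ on which the link is to be estimated, define

$$
\|\eta\|_\sigma^2=\|1_J\phi\|_\sigma^2+\sum_{j=1}^d\|\gamma_j\|_\sigma^2,\qquad \|r\|_\sigma^2=\sum_{x\in\mathcal X}\|r(x,\cdot)\|_\sigma^2
$$

for pairs $\eta$ and for functions $r$ on $\mathcal X\times[0,1]$. The estimators below use $\sigma=1/20$.

### 2.2. Estimation of the mean and of $V(\cdot)$

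Split the sample into a first part of size $n_1=\lceil n/\log n\rceil$ and a second part containing the rest. Let $\mathcal P_l$ be the piecewise polynomials of degree less than $s$ on $2^l$ equal subintervals. Using the second part, regress $Y$ on $U$ by least squares over $\mathcal P_l$, separately for each $x\in\mathcal X$. Call the result $\hat m_l(x,u)$.

Choose $K$ with $2^K\asymp n^{1/(2s+1)}$. Let $\hat m$ be $\hat m_K$ truncated to $[-B,B]$, and let $\hat q$ be the level-$K$ regression of $Y^2$. As in Lin et al. (2022), we estimate $V$ from squared responses:

$$
\hat V\in\arg\min_{v\in\mathcal V}\|v(\hat m)+\hat m^2-\hat q\|_0 . \tag{2.2}
$$

Let $\check m$ and $\tilde V$ be the analogues of $\hat m_K$ and $\hat V$ from the first part, with $n_1$ in place of $n$.

### 2.3. A pilot estimator and an algorithm

The pilot estimator is

$$
\tilde\theta=(\tilde g,\tilde\beta)\in\arg\min_{\vartheta\in\Theta}\|m_\vartheta-\check m\|_\sigma . \tag{2.3}
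$$

This problem is not convex, but it can be replaced by the following algorithm.

- Let $\theta^{(0)}$ minimize (2.3) over a fixed finite set $\Theta_*\subset\Theta$.
- For a fixed $r_0>0$, let $\mathcal C$ be the convex set of $(g,\beta)\in\Theta$ for which $|\beta-\beta^{(0)}|$ and $|(g-g^{(0)})(x'\beta^{(0)})|$ are at most $r_0$ on $\mathcal X\times[0,1]$.
- For $\lceil\log n\rceil$ steps, let $\theta^{(i+1)}$ minimize $\|\check m-m_{\theta^{(i)}}-D_{\theta^{(i)}}(\vartheta-\theta^{(i)})\|_\sigma$ over $\vartheta\in\mathcal C$.

We write $\tilde m=m_{\tilde\theta}$ and $\tilde D=D_{\tilde\theta}$.

### 2.4. Estimation of $g(\cdot)$ and $\beta(\cdot)$

Theorem 1 will show that, with probability tending to one, the map $\tilde D\eta\mapsto(1_J\phi,\gamma)$ is well defined and bounded for $\|\cdot\|_\sigma$. Extend it by continuity to the closure of $\tilde D\mathcal T$, and by zero to the orthogonal complement. Call this least squares inverse $L$, and set $L=0$ if it does not exist.

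Let $\Pi_j$ be the componentwise $L^2$ projection onto $\mathcal P_j$, on $J$ for the link and on $[0,1]$ for the coefficients. Put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. Our estimator is

$$
(\hat g,\hat\beta)=\tilde\theta+\sum_{j=0}^K\Delta_jL(\hat m_{2K-j}-\tilde m). \tag{2.4}
$$

**Remark 1.** The coarser the component of $\theta$, the less the data are smoothed in (2.4). This converts stability in $\|\cdot\|_\sigma$ into the exact rate in $L^2$.

### 2.5. Estimation of linear functionals

Consider

$$\tau(\theta)=\sum_{j=1}^d\int_0^1\beta_j\psi_j+\int_Jg\psi_g,$$

where the weights have bounded variation. Let $\mathcal H$ be the Hilbert space of $\eta\in\mathcal T$ with components in the Sobolev space $H^2$. Let $\mathbb P_n$ denote averaging over the second part of the sample, and put $\lambda=1/(n\log n)$. We take one undersmoothed step of penalized quasi-likelihood (compare Mammen and van de Geer (1997)):

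$$
\hat\eta=\arg\min_{\eta\in\mathcal H}\ \mathbb P_n\frac{(Y-\tilde m-\tilde D\eta)^2}{\tilde V(\tilde m)}+\lambda\|\eta\|_{\mathcal H}^2,\qquad \hat\tau=\tau(\tilde\theta+\hat\eta). \tag{2.5}
$$

The same $\hat\eta$ serves for all weights.

## 3. Large-Sample Properties

Fix $\theta_0=(g_0,\beta_0)\in\Theta$, with first coefficient $\beta_{01}$. Call $(x,u)\in S\times[0,1]$ *regular* if $|t|<1$ and $x'\dot\beta_0(u)\ne0$. Let $Z$ be the set of index values $x'\beta_0(u)$ at regular points. Call $\beta_0$ *proportional* if

$$
\beta_0(u)=z_*e+\beta_{01}(u)\,b\quad\text{for some } z_*\in\mathbb R,\ b\in\mathbb R^d. \tag{3.1}
$$

We use the following conditions.

**(C1)** The link $g_0$ is not constant on any interval, and $\beta_{01}$ is not constant on $[0,1]$.

**(C2)** The set $Z$ is an interval. For each $u\in[0,1]$, the vectors $x$ with $(x,u)$ regular span $\mathbb R^d$.

**(C3)** The function $\beta_0$ is not proportional.

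Condition (C2) says that the index ranges overlap and that the index moves with $u$. Without an intercept, (C3) says that the direction of $\beta_0(u)$ is not constant. Section 4 makes the conditions explicit in two standard settings. Define

$$
\Theta(\epsilon)=\{\theta\in\Theta:\ |m_\theta-m_{\theta_0}|\le\epsilon\text{ on }\mathcal X\times[0,1]\}.
$$

**Theorem 1.** *Assume (C1)–(C3). Let $J\subset Z$ be a compact interval, and let $0<|\sigma|<1/2$. There exist $\epsilon>0$ and $C<\infty$ such that, for every finite $\epsilon$-net $\mathcal X$, all $\theta,\bar\theta\in\Theta(\epsilon)$, and all $\eta\in\mathcal T$,*

$$
\|\bar\theta-\theta\|_\sigma\le C\|m_{\bar\theta}-m_\theta\|_\sigma,\qquad \|\eta\|_\sigma\le C\|D_\theta\eta\|_\sigma . \tag{3.2}
$$

Membership of $\Theta(\epsilon)$ depends only on the observable regression function. The resulting identification is therefore global.

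**Corollary 1.** *In the setting of Theorem 1, let $\theta\in\Theta(\epsilon)$. If any $\bar\theta\in\Theta$ satisfies $m_{\bar\theta}=m_\theta$ on $\mathcal X\times[0,1]$, then $\bar\beta=\beta$ on $[0,1]$ and $\bar g=g$ on $J$.*

The difficulty in Theorem 1 comes from perturbations of $g$ that oscillate faster than the grid spacing. Such a perturbation is seen at the design point $x$ with its frequency multiplied by $|x'\dot\beta_0(u)|$. Its Sobolev energy thus acquires the factor $|x'\dot\beta_0(u)|^{2\sigma}$. A perturbation $x'\gamma(u)$ that cancels it has an energy quadratic in $x$. The proof shows that these two forms are incompatible under (C3) when $\sigma\ne0$. Neither restriction can be removed.

**Proposition 1.** *Let $\mathcal X\subset S$ be any finite set.*

*(a) If $\beta_{01}$ is not constant and $\beta_0$ is proportional, then for each $|\sigma|<1/2$ there is no $C$ such that $\|\eta\|_\sigma\le C\|D_{\theta_0}\eta\|_\sigma$ on $\mathcal T$.*

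*(b) If $\beta_0(u)=b^0+ub^1$ and $x'b^1\ne0$ for all nonzero $x\in\mathcal X$, there is no such $C$ for $\sigma=0$, nor for the supremum norm.*

For estimation, fix $J\subset Z$ and add two sampling conditions.

**(C4)** The law of $(X,U)$ is fixed. The support $\mathcal X$ is a finite $\epsilon$-net, where $\epsilon$ is small enough for Theorem 1 with $\sigma=\pm1/20$. For each nonzero $x\in\mathcal X$, the curve $x'\beta_0(\cdot)$ is not constant. Given $X=x$, the variable $U$ has a density on $[0,1]$ bounded away from zero and infinity.

**(C5)** $V\in\mathcal V$, and $E(Y^4\mid X,U)$ is bounded by a fixed constant.

**Theorem 2.** *Under (C1)–(C4), there exists $\epsilon'>0$ such that, uniformly over true values $\theta\in\Theta(\epsilon')$ and response distributions satisfying (1.1) and (C5),*

$$
\int_J(\hat g-g)^2+\int_0^1|\hat\beta-\beta|^2+\int_{\mathcal M}(\hat V-V)^2=O_p\big(n^{-2s/(2s+1)}\big),
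$$

*where $\mathcal M=m_\theta(\mathcal X\times[0,1])$.*

This is the minimax rate for a single univariate regression function of smoothness $s$ (Stone (1982)). It is the rate one would aim for with continuous covariates and a known link.

**Theorem 3.** *Assume (C1)–(C5), and let the true value be $\theta\in\Theta(\epsilon')$. Put $\langle f,h\rangle_V=E\{fh/V(\mu)\}$. There is a unique $h^*$ in the closure of $D_\theta\mathcal T$ such that $\tau(\eta)=\langle h^*,D_\theta\eta\rangle_V$ for all $\eta\in\mathcal T$, and*

$$
\sqrt n\{\hat\tau-\tau(\theta)\}=\frac1{\sqrt n}\sum_{i=1}^n\frac{h^*(X_i,U_i)(Y_i-\mu_i)}{V(\mu_i)}+o_p(1)\ \xrightarrow{d}\ N(0,\|h^*\|_V^2).
$$

*Suppose also that the conditional law of $Y$ belongs to a one-parameter natural exponential family, and that the inequalities defining $\Theta$ are strict at $\theta$, including $\dot g>0$ when monotonicity is imposed. Then $\hat\tau$ is semiparametrically efficient, even relative to estimators that know the family.*

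**Proposition 2.** *Theorems 2 and 3 remain valid when $\tilde\theta$ is the last iterate of the algorithm in Section 2.3, provided $r_0$ is small enough and $\Theta_*$ is then dense enough in the supremum norm. Neither choice depends on $n$.*

## 4. Examples

**Example 1.** (*All covariates on a grid*). Let $S=[-1,1]^d$, so that the link need not be monotone. Conditions (C2) and (C3) hold if $\dot\beta_0$ never vanishes and the direction of $\beta_0$ is not constant. Indeed, every $z$ with $0<|z|<\|\beta_0(u)\|_1$ is attained at a regular point, because the slice $\{x:x'\beta_0(u)=z\}$ of the open cube spans $\mathbb R^d$. The value zero is attained at a regular point whenever $\dot\beta_0(u)$ is not parallel to $\beta_0(u)$. Linear coefficients can satisfy these conditions, so Theorem 1 and Proposition 1(b) can apply to the same model.

**Example 2.** (*One ordinal covariate*). Let $\mu=g_0\{tb(u)+a(u)\}$, with $b$ positive and not constant. Conditions (C2) and (C3) hold if the curve $(b,a)$ has nonzero velocity and does not lie on a line. To check that $Z$ is an interval, suppose an interior index value $z$ is not in $Z$. Then $(z-a)/b$ has zero derivative wherever its modulus is less than one. It is therefore constant on $[0,1]$, and the curve lies on a line.

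**Example 3.** (*A constant slope*). Let $\mu=g_0\{t+a(u)\}$, with $t\in N^{-1}\mathbb Z$. For small $c$, put $H(z)=z+c\sin(2\pi Nz)+c_0$, where $c_0$ makes $\int H(a)=0$. The pair $(g_0\circ H^{-1},H\circ a)$ gives the same means, however large $N$ is. Thus the second part of (C1) cannot simply be dropped.

**Example 4.** (*Four design points*). This example lies outside Theorem 1, but shows that very few points can identify a link. Let $\beta_0(u)=(1,u)'$, let $X$ take the values $(1,0),(0,1),(1,1),(0,2)$, and consider strictly increasing links. Suppose $(g,\beta)$ gives the same means, and put $H=g^{-1}\circ g_0$. Then $\beta_1\equiv H(1)=1$ by (2.1), and

$$\beta_2(u)=H(u),\qquad H(1+u)=1+H(u),\qquad H(2u)=2H(u).$$

The supremum of $|H(z)-z|$ over $[0,2]$ equals both its supremum over $[0,1]$ and twice that number. Hence $H$ is the identity.

## 5. Discussion

Under the conditions of Section 3, a fixed finite grid gives the same rates as continuous covariates, and permits efficient inference with unknown link and variance functions. The variation of the coefficients supplies information that a single-index model lacks.

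The main limitation is that $\epsilon$ comes from a compactness argument and is not explicit. Some dependence on $\theta_0$ is unavoidable: if $\beta_0$ is nearly constant, the index curves of a given grid do not even cover $J$. The results do not cover designs in which every covariate is binary. They give integrated rates and limit laws for functionals, but no pointwise limit laws, and we have not studied finite-sample performance.

## Supplementary Material

### S1. Notation and lemmas

We use standard facts about Sobolev spaces (Lions and Magenes (1972, Chapter 1)). Let $|\sigma|<1/2$, and consider functions supported in a fixed bounded interval. The norm $\|\cdot\|_\sigma$ is equivalent to that of $H^\sigma(\mathbb R)$. Embeddings into lower orders are compact, multiplication by the indicator of an interval is bounded, and no nonzero element has finite support.

Let $\|a\|_{\rm Lip}$ be the supremum norm plus the Lipschitz constant. Interpolation and duality give

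$$
\|af\|_\sigma\le C\|a\|_\infty^{1-|\sigma|}\|a\|_{\rm Lip}^{|\sigma|}\|f\|_\sigma. \tag{S.1}
$$

For $\sigma>0$ and $a$ defined on $[0,1]$, we also have

$$
\|a\|_\sigma\le C\|a\|_0^{1-\sigma}\|a\|_{\rm Lip}^{\sigma}. \tag{S.2}
$$

Call a sequence of diffeomorphisms $F_n$ of $\mathbb R$ *tame* if $F_n(0)$, $\|\dot F_n\|_{\rm Lip}$ and $\|1/\dot F_n\|_\infty$ are bounded. Composition with $F_n$ or $F_n^{-1}$ is then uniformly bounded on $H^\sigma$.

Radon measures and elements of $H^\sigma_{\rm loc}$ act on compactly supported Lipschitz functions. This action is continuous under uniform convergence with bounded Lipschitz constants and a common compact support. For such $f$, define $f\circ F$ by

$$\langle f\circ F,a\rangle=\langle f,(a/|\dot F|)\circ F^{-1}\rangle .$$

Lemma 1 is a version of the defect measure construction. We include a proof because our changes of variable have limited smoothness.

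**Lemma 1.** *Let $0<|\sigma|<1/2$. Let $f_n\in L^\infty$ be supported in a fixed bounded interval and converge weakly to zero in $H^\sigma$.*

*(i) Along a subsequence, there is a finite measure $\nu$ such that $\|af_n\|_\sigma^2\to\int a^2d\nu$ for every Lipschitz $a$.*

*(ii) If $F_n$ is tame, then $\big\||\dot F_n|^{1/2-\sigma}f_n\circ F_n\big\|_\sigma^2-\|f_n\|_\sigma^2\to0$.*

*Proof.* We first prove (ii), together with

$$
\langle a^2f_n,f_n\rangle_\sigma-\|af_n\|_\sigma^2\to0, \tag{S.3}
$$

where $a$ may be taken bounded. Define

$$
q_n\{F_n(y),F_n(z)\}=|\dot F_n(y)\dot F_n(z)|^{-1/2-\sigma}\left|\frac{F_n(y)-F_n(z)}{y-z}\right|^{1+2\sigma}-1 .
$$

The functions $q_n$ vanish on the diagonal and have bounded Lipschitz norms.

Let $\sigma>0$, and put $\partial f(y,z)=\{f(y)-f(z)\}/|y-z|^{1/2+\sigma}$. Then $\|f\|_\sigma^2=c_\sigma\iint(\partial f)^2$. In $L^2(\mathbb R^2)$, the function $\partial(af)$ is within $C\|a\|_{\rm Lip}\|f\|_0$ of both $a(y)\partial f$ and $a(z)\partial f$. Because $\|f_n\|_0\to0$, this proves (S.3). After a change of variables, it also shows that the difference in (ii) is $c_\sigma\iint q_n(\partial f_n)^2+o(1)$. This integral is $O(\|f_n\|_0^2)$, since $|q_n|\le C\min(1,|y-z|)$ and $2\sigma<1$.

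Let $\sigma<0$. Then $\|f\|_\sigma^2=c_\sigma\iint f(y)f(z)|y-z|^{-1-2\sigma}$. Both differences have the form

$$
c_\sigma\iint f_n(y)f_n(z)\,q(y,z)|y-z|^{-1-2\sigma}\,dy\,dz,
$$

with $q=q_n$ or $q=a(y)\{a(y)-a(z)\}$. After a fixed smooth cutoff, the kernel is continuous. Both it and its gradient are bounded by $C|y-z|^{-1-2\sigma}$, which is locally integrable. By Schur's test, the operator and its transpose map $L^2$ to $H^1$ with bounded norms. By duality and interpolation, the operator maps $H^{-1/2}$ to $H^{1/2}$. The integral tends to zero because $f_n\to0$ strongly in $H^{-1/2}$.

For (i), choose a subsequence along which $\langle af_n,f_n\rangle_\sigma$ converges for all polynomials $a$. By (S.1) it converges for all Lipschitz $a$. By (S.3), the limit is a positive linear functional of $a$. It is therefore given by a measure, and (S.3) yields (i). ∎

In Lemmas 2–4, assume (C1) and (C2). Put $F_x(u)=x'\beta_0(u)$. For $p=(w,u)$, define the open interval

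$$I_p=\{F_{(t,w)}(u):|t|<1\}.$$

Because $\beta_{01}>0$, the variable $t$ is an affine function of $z=F_{(t,w)}(u)$. There is thus an affine function $v_p$ with $v_p(z)=x'\dot\beta_0(u)$, and its slope is $\dot\beta_{01}(u)/\beta_{01}(u)$. Let

$$\mathcal R=\{p\in\mathcal W\times(0,1):v_p\not\equiv0\}.$$

Every point of $Z$ is attained at a regular point with $0<u<1$, since a small change in $u$ can be offset by a change in $t$. For $p\in\mathcal R$, all but at most one point of $I_p$ comes from a regular point. As $Z$ is an interval, $Z=\bigcup_{p\in\mathcal R}I_p$. Consequently, any two of these intervals are joined by a finite chain of overlapping ones.

Finally, fix $u^*\in(0,1)$ with $\dot\beta_{01}(u^*)\ne0$. Then $(w,u^*)\in\mathcal R$ for all $w$.

**Lemma 2.** *Let $\gamma:(0,1)\to\mathbb R^d$. For $p=(w,u)$, let $\ell_p$ be the affine function with $\ell_p\{F_x(u)\}=x'\gamma(u)$ for $x=(t,w)$. Suppose $\ell_p=\ell_q$ whenever $p,q\in\mathcal R$ and $I_p\cap I_q\neq\emptyset$. Then $\gamma=c_0e+c_1\beta_0$ for constants $c_0,c_1$. If also $\int\gamma_1=\int e'\gamma=0$, then $\gamma=0$.*

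*Proof.* By chaining, $\ell_p(z)=c_0+c_1z$ for all $p\in\mathcal R$. At $u^*$, this gives $c_0=x'(\gamma-c_1\beta_0)(u^*)$ on $S$. Hence either $c_0=0$ or there is an intercept, and in both cases $c_0=c_0x'e$. The spanning condition gives the first claim. The second follows from (2.1) and $e_1=0$. ∎

**Lemma 3.** *If $\theta\in\Theta$ and $m_\theta=m_{\theta_0}$ on all of $S\times[0,1]$, then $\beta=\beta_0$, and $g=g_0$ on every $I_p$.*

*Proof.* Take $\gamma=\beta-\beta_0$ and $H_p(z)=z+\ell_p(z)$. The map $H_p$ is increasing, and $g\circ H_p=g_0$ on $I_p$.

Suppose $g$ is nondecreasing and $H_p(z)<H_q(z)$ at some $z\in I_p\cap I_q$. Then $g$ is constant between these two values. Hence $g_0$ is constant just to the right of $z$, contrary to (C1). Thus $H_p=H_q$ whenever the intervals overlap.

Suppose instead that $\mathcal W$ is connected. Given $p$, choose $z\in I_p$ with $\dot g_0(z)\ne0$. Then $g$ is injective near $H_p(z)$, so $H_q=H_p$ near $z$ for all $q$ near $p$. The map $p\mapsto H_p$ is locally constant, and therefore constant.

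In both cases Lemma 2 applies. ∎

**Lemma 4.** *Let $f$ be a distribution on $Z$, and let $Q(x)$ be a polynomial in $x$ whose coefficients are distributions on $(0,1)$. Suppose these distributions are all in $H^\sigma_{\rm loc}$, or are all Radon measures. Let $G(x,u)$ be locally Lipschitz on the regular points, and vanish only where $\dot g_0\{F_x(u)\}=0$. Suppose that*

$$
f\circ F_x=G(x,\cdot)\,Q(x)\quad\text{near }u \tag{S.4}
$$

*for every regular $(x,u)$ with $0<u<1$. Then $f$ is a continuous function. For each $(w,u)\in\mathcal R$, the coefficients of $t\mapsto Q(t,w)$ are continuous functions near $u$.*

*Proof.* Fix $(w,u_0)\in\mathcal R$. By (C1), there are intervals $T\subset(-1,1)$ and $O\ni u_0$ such that, for $t\in\bar T$ and $u\in\bar O$, the point $((t,w),u)$ is regular and $G\ne0$. Write $Q(t,w)=\sum_kt^kQ_k$. Given $j$, choose $\omega\in C_c^\infty(T)$ with $\int t^k\omega(t)\,dt=1\{k=j\}$ for the finitely many $k$ in this sum.

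Divide (S.4) by $G$, test against $a\in C_c^\infty(O)$, and integrate against $\omega$. This gives $\langle Q_j,a\rangle=\langle f,\pi\rangle$. Here $\pi$ is the density of the image of $\omega(t)a(u)G^{-1}dt\,du$ under the map $(t,u)\mapsto F_x(u)$.

Now compute that density by changing the variable $t$ instead of $u$. We obtain $\pi=\int a(u)\pi_u\,du$, where

$$\pi_u\{F_x(u)\}=\frac{\omega(t)}{G(x,u)\beta_{01}(u)} .$$

The functions $\pi_u$ are uniformly Lipschitz, are supported in a compact subset of $Z$, and depend continuously on $u$. Hence $Q_j$ is the continuous function $u\mapsto\langle f,\pi_u\rangle$ on $O$. Continuity of $f$ follows from (S.4). ∎

### S2. Proof of Theorem 1

Both inequalities in (3.2) have the form $\|\eta\|_\sigma\le C\|r\|_\sigma$, with

$$r=\phi(x'\beta)+A(x,u)\,x'\gamma .$$

For the second inequality, $A=\dot g(x'\beta)$. For the first, $\eta=\bar\theta-\theta$ and $A=\int_0^1\dot{\bar g}\{x'\beta+yx'(\bar\beta-\beta)\}\,dy$.

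Suppose the theorem is false. After rescaling $\eta$, we obtain $1/n$-nets $\mathcal X_n$, parameters in the corresponding sets $\Theta(1/n)$, and $\eta_n=(\phi_n,\gamma_n)\in\mathcal T$, such that

$$
\|\eta_n\|_\sigma=1,\qquad \max_{x\in\mathcal X_n}\|\phi_n(x'\beta_n)+A_n(x,\cdot)x'\gamma_n\|_\sigma\to0 .
$$

Every $C^1$ limit point of these parameters satisfies the hypothesis of Lemma 3. Hence $\beta_n\to\beta_0$ in $C^1$, and $A_n(x,\cdot)\to A_x:=\dot g_0\circ F_x$ uniformly on $S\times[0,1]$. The Lipschitz norms of $A_n(x,\cdot)$ are bounded.

*Step 1: localization.* Let $(x,u_0)$ be regular, and choose $x_n\in\mathcal X_n$ with $x_n\to x$. Let $O$ be a small interval about $u_0$, open relative to $[0,1]$. Extend $F_n=x_n'\beta_n$ and $F_x$ from $O$ by their tangent lines. For large $n$, the sequence $F_n$ is tame, and $F_n(\bar O)$ lies in a fixed compact subset of $Z$. By (S.1),

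$$
\|a(\phi_n\circ F_n+A_x\,x'\gamma_n)\|_\sigma\to0 \tag{S.5}
$$

for every Lipschitz $a$ on $[0,1]$ with compact support in $O$.

Take $0<u_0<1$ and $a=1$ near $u_0$. As $\gamma_n$ is bounded in $H^\sigma$, (S.5) shows that $\phi_n$ is bounded in $H^\sigma$ near $F_x(u_0)$. Thus $\phi_n$ is bounded in $H^\sigma_{\rm loc}(Z)$. Along a subsequence, $\gamma_n\rightharpoonup\gamma$ in $H^\sigma$ and $\phi_n\rightharpoonup\phi$ in $H^\sigma_{\rm loc}(Z)$.

*Step 2: the weak limit is zero.* The test functions $(a/|\dot F_n|)\circ F_n^{-1}$ converge uniformly, with bounded Lipschitz norms. We may therefore pass to the limit in (S.5). This gives

$$\phi\circ F_x=-A_x\,x'\gamma$$

near every regular point with $0<u<1$. By Lemma 4 and the spanning condition, $\phi$ is continuous on $Z$ and $\gamma$ is continuous on $(0,1)$.

For $p\in\mathcal R$, we then have $\phi=-\dot g_0\ell_p$ on $I_p$. By (C1), $\ell_p=\ell_q$ whenever $I_p$ and $I_q$ overlap. The integral constraints on $\gamma_n$ pass to the limit, and $\gamma$ has no part supported at the endpoints. Lemma 2 gives $\gamma=0$, and hence $\phi=0$ on $Z$.

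*Step 3: an equation for the defect measures.* Apply Lemma 1(i) to the components of $\gamma_n$ and their pairwise sums. Apply it also to $\phi_n$ times a sequence of cutoffs exhausting $Z$. Along one subsequence, we obtain a symmetric matrix $M$ of signed measures and a Radon measure $\rho$ on $Z$ such that

$$
\|a\,x'\gamma_n\|_\sigma^2\to\int a^2\,d(x'Mx),\qquad \|\chi\phi_n\|_\sigma^2\to\int\chi^2d\rho .
$$

These limits hold for all $x$, all Lipschitz $a$, and all Lipschitz $\chi$ compactly supported in $Z$.

In the setting of Step 1, let $O\subset(0,1)$, let $\chi$ be supported in $F_x(O)$, and put $a=|\dot F_x|^{1/2-\sigma}\chi\circ F_x$. Lemma 1(ii), (S.1) and (S.5) give

$$
\|\chi\phi_n\|_\sigma=\|a\,\phi_n\circ F_n\|_\sigma+o(1)=\|aA_x\,x'\gamma_n\|_\sigma+o(1).
$$

Therefore $\int\chi^2d\rho=\int|\dot F_x|^{1-2\sigma}(\chi\circ F_x)^2A_x^2\,d(x'Mx)$. Equivalently,

$$
\rho\circ F_x=|\dot F_x|^{-2\sigma}A_x^2\;x'Mx\quad\text{on }O .
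$$

By Lemma 4, $\rho$ has a continuous density. Moreover, for every $p\in\mathcal R$, there is a polynomial $Q_p$ of degree at most two such that

$$
\rho(z)=\dot g_0(z)^2\,Q_p(z)\,|v_p(z)|^{-2\sigma},\qquad z\in I_p,\ v_p(z)\ne0. \tag{S.6}
$$

*Step 4: the measure $\rho$ is zero.* Let $p,q\in\mathcal R$ have overlapping intervals. By (S.6) and (C1),

$$Q_p|v_p|^{-2\sigma}=Q_q|v_q|^{-2\sigma}$$

on some open interval. By chaining, either every $Q_p$ is the zero polynomial or none is. Suppose none is. Logarithmic differentiation gives the following identity of rational functions:

$$
\frac{\dot Q_p}{Q_p}-\frac{\dot Q_q}{Q_q}=2\sigma\left(\frac{\dot v_p}{v_p}-\frac{\dot v_q}{v_q}\right).
$$

All residues on the left are integers. If $v_p/v_q$ were not constant, the right side would have a residue $\pm2\sigma$, which is not an integer. By chaining again, all $v_p$ with $p\in\mathcal R$ are multiples of one affine function.

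At $u^*$ the slope of $v_p$ is nonzero, so that affine function can be taken to be $z-z_*$. Comparing slopes,

$$
x'\dot\beta_0(u)=\frac{\dot\beta_{01}(u)}{\beta_{01}(u)}\{x'\beta_0(u)-z_*\}. \tag{S.7}
$$

For $(w,u)\notin\mathcal R$, both sides vanish. Hence (S.7) holds on $S\times(0,1)$.

At $u^*$, (S.7) expresses the constant $z_*$ as a linear function of $x\in S$. Thus $z_*=z_*x'e$. Since $S$ spans $\mathbb R^d$, (S.7) now says that $(\beta_0-z_*e)/\beta_{01}$ has zero derivative. This contradicts (C3). Therefore every $Q_p$ vanishes, and $\rho=0$.

*Step 5: conclusion.* We have shown that $\phi_n\to0$ strongly in $H^\sigma_{\rm loc}(Z)$. In particular, $\|1_J\phi_n\|_\sigma\to0$.

Let $u_0\in[0,1]$, possibly an endpoint. By (C2), choose $d$ linearly independent vectors $x$ with $(x,u_0)$ regular. By (C1), a small change in their first coordinates makes $A_x(u_0)\ne0$. For $a$ supported close to $u_0$, (S.5) gives $\|a\,x'\gamma_n\|_\sigma\to0$ for these vectors, and so $\|a\gamma_n\|_\sigma\to0$. A partition of unity yields $\|\eta_n\|_\sigma\to0$, a contradiction. ∎

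### S3. Proof of Proposition 1

We may use complex $\eta$, because squared norms split into real and imaginary parts. For a Lipschitz function $h$ and $\eta=(-\dot g_0h,\gamma)$,

$$D_{\theta_0}\eta=\dot g_0(x'\beta_0)\{x'\gamma-h(x'\beta_0)\}.$$

This is unchanged if we subtract $c_0e+c_1\beta_0$ from $\gamma$ and $c_0+c_1z$ from $h$, with $c_0=0$ when $e=0$. Such a subtraction puts $\eta$ in $\mathcal T$. It replaces $\gamma_1$ by $\gamma_1-c_1\beta_{01}$, where $c_1=\int\gamma_1$.

(a) In (3.1), take $z_*=0$ if $e=0$. Put

$$f=\beta_{01}^{1+i\omega},\qquad \gamma=fb,\qquad h(z)=(z-z_*)|z-z_*|^{i\omega}.$$

Then $\gamma_1=f$, and $x'\gamma-h(x'\beta_0)=x'b\,(1-|x'b|^{i\omega})f$. By Dirichlet's simultaneous approximation theorem, there is a sequence $\omega\to\infty$ along which $|x'b|^{i\omega}\to1$ for all $x\in\mathcal X$ with $x'b\ne0$. Hence $\|D_{\theta_0}\eta\|_\sigma=o(\|f\|_\sigma)$.

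It remains to check the effect of the normalization. Let $a\ge0$ be a smooth bump supported where $\dot\beta_{01}\ne0$. Integration by parts gives $\int af=O(1/\omega)$. Testing $f-c_1\beta_{01}$ against $a$ bounds $|c_1|$, and we obtain

$$\|f\|_\sigma\le C\|f-c_1\beta_{01}\|_\sigma+O(1/\omega).$$

By (S.1), applied to $\beta_{01}=\beta_{01}^{-i\omega}f$, we have $\|f\|_\sigma\ge c\,\omega^{-|\sigma|}$. Thus $\|f\|_\sigma=O(\|\eta\|_\sigma)$ after normalization, which proves (a).

(b) Fix $\kappa>0$. The numbers $x'b^1$, for nonzero $x\in\mathcal X$, generate a finitely generated abelian group under multiplication. This group contains a finite nonempty set $\Lambda$ with

$$|\Lambda\,\triangle\,(x'b^1)\Lambda|\le\kappa|\Lambda|$$

for all these $x$. One may take its torsion subgroup times a large box in its free part. Put

$$f(z)=\sum_{\xi\in\Lambda}\exp(i\omega\xi z),\qquad h(z)=zf(z),\qquad \gamma(u)=f(u)\beta_0(u).$$

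Let $\omega\to\infty$ along a sequence for which all the numbers $\exp(i\omega\xi x'b^0)$ tend to one. We have

$$x'\gamma-h(x'\beta_0)=x'\beta_0\,\{f(u)-f(x'\beta_0)\}.$$

Up to a uniform $o(1)$, the last factor is a signed sum of at most $\kappa|\Lambda|$ exponentials. Exponentials with distinct frequencies $\omega\xi$ are asymptotically orthonormal on $[0,1]$. Also, $c_1\to0$ and $f(0)=|\Lambda|$. The ratio of the norms of $D_{\theta_0}\eta$ and $\eta$ is thus eventually $O(\kappa^{1/2})$ in $L^2$ and $O(\kappa)$ in the supremum norm. ∎

### S4. Proof of Theorem 2

From now on $\sigma=1/20$, $m=m_\theta$, and $D=D_\theta$. Constants may depend on the design, but not on $\theta$. By (3.2) and (S.2), we can choose $\epsilon'\le\epsilon/2$ so that the intervals $Z_x=x'\beta([0,1])$, for nonzero $x\in\mathcal X$, have lengths bounded below.

We use two elementary facts. For Lipschitz $F$ on $[0,1]$,

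$$
\int_{F([0,1])}f^2\le\|\dot F\|_\infty\int_0^1(f\circ F)^2. \tag{S.8}
$$

On an interval whose length is bounded below, suppose $\|f\|_0\le y\le C$. The Gagliardo–Nirenberg inequalities give

$$
\begin{aligned}
\|\ddot f\|_\infty\le C&\ \Longrightarrow\ \|f\|_\infty\le Cy^{4/5},\quad \|\dot f\|_\infty\le Cy^{2/5},\\
\|\ddot f\|_0\le C&\ \Longrightarrow\ \|\dot f\|_\infty\le Cy^{1/4}.
\end{aligned}\tag{S.9}
$$

*Step 1: the cellwise regressions.* The double-integral formula in the proof of Lemma 1 gives

$$
\|\Delta_jf\|_0\le C2^{-j\sigma}\|f\|_\sigma,\qquad \|f\|_\sigma\le C2^{l\sigma}\|f\|_0\quad\text{for } f\in\mathcal P_l. \tag{S.10}
$$

For the first bound, compare $f$ with its bin averages. For the second, use $\|f(\cdot+h)-f\|_0^2\le C\min(1,2^l|h|)\|f\|_0^2$.

Since $2^{2K}\le Cn^{2/5}$, Bernstein's inequality and a union bound over bins apply to all $l\le2K$. With probability tending to one, the empirical Gram matrices of orthonormal bases of $\mathcal P_l$ are bounded below, in every cell and at all these levels. On this event, conditionally on the covariates,

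$$\hat m_l-m=b_l+\xi_l .$$

The noise $\xi_l$ is centered, takes values in $\mathcal P_l$, and has $L^2$ covariance operator at most $C/n$. The bias satisfies $\|b_l\|_0\le C2^{-ls}$. It is an element of $\mathcal P_l$ minus $\sum_{j>l}\Delta_jm$, so (S.10) gives $\|b_l\|_\sigma\le C2^{-l(s-\sigma)}$.

The same bounds hold for the regression of $Y^2$ and for the first part of the sample. In particular,

$$\|\check m-m\|_\sigma=O_p\big(n_1^{-(s-\sigma)/(2s+1)}\big)=O_p(n_1^{-0.39}).$$

*Step 2: the variance function.* At $v=V$, the criterion in (2.2) is $O_p(n^{-s/(2s+1)})$. Hence it is also of this order at $\hat V$. The class $\mathcal V$ is uniformly Lipschitz, so

$$\|(\hat V-V)\circ m\|_0=O_p(n^{-s/(2s+1)}).$$

Inequality (S.8) gives the claim for $\hat V$. In the same way, $(\tilde V-V)\circ m\to0$ in $L^2$ in probability. Being uniformly Lipschitz, it also converges uniformly.

*Step 3: the pilot.* Put $\delta=n^{-0.385}$ and $\eta_n=(\phi_n,\gamma_n)=\theta-\tilde\theta$. By (2.3),

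$$
\|\tilde m-m\|_\sigma\le2\|\check m-m\|_\sigma=o_p(\delta). \tag{S.11}
$$

Thus $\tilde m\to m$ uniformly in probability. We may work on an event, of probability tending to one, on which $\tilde\theta\in\Theta(\epsilon)$ and $\|\tilde m-m\|_\sigma\le\delta$.

Theorem 1 gives $\|L\|\le C$ and $\|\gamma_n\|_0\le C\delta$. Since $\phi_n(x'\beta)=m-\tilde m+O(|\gamma_n|)$, (S.8) gives $\|1_{Z_x}\phi_n\|_0\le C\delta$. By (S.9), for nonzero $x\in\mathcal X$,

$$
\|\gamma_n\|_\infty\le C\delta^{4/5},\qquad \|\dot g(x'\beta)-\dot{\tilde g}(x'\tilde\beta)\|_\infty\le C\delta^{2/5}. \tag{S.12}
$$

The linearization remainder is

$$
R_n=m-\tilde m-\tilde D\eta_n=g(x'\beta)-g(x'\tilde\beta)-\dot{\tilde g}(x'\tilde\beta)\,x'\gamma_n .
$$

It vanishes at $x=0$, has a bounded Lipschitz norm, and satisfies $|R_n|\le C\delta^{2/5}|\gamma_n|$. By (S.2),

$$
\|R_n\|_0\le C\delta^{7/5},\qquad \|R_n\|_\sigma\le C\delta^{1.33}=o(n^{-1/2}). \tag{S.13}
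$$

*Step 4: the final estimator.* Restrict link components to $J$. Because $L\tilde D\eta_n=\eta_n$, (2.4) gives

$$
(\hat g,\hat\beta)-\theta=-(I-\Pi_K)\eta_n+\Pi_KLR_n+\sum_{j=0}^K\Delta_jL(b_{2K-j}+\xi_{2K-j}).
$$

In $L^2$, the first term is $O(2^{-Ks})$, since $\theta$ and $\tilde\theta$ belong to $\Theta$. The second is $o(n^{-1/2})$.

By (S.10), the restriction of $\Delta_jL$ to $\mathcal P_l$ has $L^2$ operator norm at most $C2^{\sigma(l-j)}$. Its rank is at most $C2^j$, and it depends only on the first part of the sample. With $k=K-j$, the conditional root mean squared norm of the $j$th summand is therefore at most

$$
C2^{2\sigma k}\left\{2^{-sk}\,2^{-Ks}+2^{-k/2}(2^K/n)^{1/2}\right\}.
$$

Because $2\sigma<1/2$, the sum over $k$ is $O(n^{-s/(2s+1)})$. ∎

### S5. Proof of Theorem 3

*Step 1: the information bound is finite.* Functions of bounded variation on a compact interval belong to $H^\sigma$. Theorem 1 with order $-\sigma$ gives

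$$
|\tau(\eta)|\le C\|\eta\|_{-\sigma}\le C\|D\eta\|_{-\sigma}\le C\|D\eta\|_V .
$$

The Riesz representation theorem provides $h^*$.

*Step 2: comparison of quadratic forms.* Put $\langle f,h\rangle_n=\mathbb P_n\{fh/\tilde V(\tilde m)\}$, and define

$$
\begin{aligned}
\mathcal A_n(\eta,\zeta)&=\langle\tilde D\eta,\tilde D\zeta\rangle_n+\lambda\langle\eta,\zeta\rangle_{\mathcal H},\\
\mathcal B_n(\eta,\zeta)&=\langle D\eta,D\zeta\rangle_V+\lambda\langle\eta,\zeta\rangle_{\mathcal H}.
\end{aligned}
$$

We claim that

$$
\sup_{0\ne\eta\in\mathcal H}\left|\frac{\mathcal A_n(\eta,\eta)}{\mathcal B_n(\eta,\eta)}-1\right|=o_p(1). \tag{S.14}
$$

Let $\|\eta\|_{\mathcal H}=1$ and $y=\|D\eta\|_V$. Both $D\eta$ and $\tilde D\eta$ have bounded Lipschitz norms. By (3.2) and (S.2), $\|\gamma\|_0\le Cy^{0.95}$. By (S.8) and (S.9), $|\dot\phi|\le Cy^{0.2375}$ on each $Z_x$.

The function $\dot\phi$ is Hölder continuous of order $1/2$, with a bounded constant. By (S.12), it follows that $|\dot\phi|\le C(y^{0.2375}+\delta^{2/5})$ between $x'\beta(u)$ and $x'\tilde\beta(u)$. At $x=0$, the operators $D$ and $\tilde D$ agree. Hence

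$$
\|(\tilde D-D)\eta\|_V\le C\big(\delta y^{0.2375}+\delta^{7/5}+\delta^{2/5}y^{0.95}\big).
$$

After division by $\max(y,\lambda^{1/2})$, the right side is at most

$$C\big(\delta\lambda^{-0.38125}+\delta^{7/5}\lambda^{-1/2}+\delta^{2/5}\lambda^{-0.025}\big),$$

which tends to zero.

Next, divide $[0,1]$ into $\lceil n^{2/3}\rceil$ equal bins. The function $\tilde D\eta/V(m)^{1/2}$ is uniformly within $Cn^{-2/3}=o(\lambda^{1/2})$ of a step function on these bins. By Bernstein's inequality, the frequencies of all cell and bin pairs equal their probabilities up to a uniform factor $1+o_p(1)$. Also, $\tilde V(\tilde m)/V(m)\to1$ uniformly in probability. Thus, uniformly in $\eta$,

$$\big|\|\tilde D\eta\|_n-y\big|\le o_p(1)(y+\lambda^{1/2}).$$

This proves (S.14).

*Step 3: the empirical representer.* Let $\zeta_n\in\mathcal H$ solve $\mathcal A_n(\zeta_n,\eta)=\tau(\eta)$ for all $\eta\in\mathcal H$. Given $\kappa>0$, choose a smooth $\zeta\in\mathcal H$ with $\|D\zeta-h^*\|_V\le\kappa$. By (S.14) and polarization, uniformly in $\eta$,

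$$
\mathcal A_n(\zeta_n-\zeta,\eta)=\langle h^*-D\zeta,D\eta\rangle_V-\lambda\langle\zeta,\eta\rangle_{\mathcal H}+o_p(1)\,\mathcal B_n(\eta,\eta)^{1/2}.
$$

Taking $\eta=\zeta_n-\zeta$ gives $\mathcal A_n(\eta,\eta)^{1/2}\le\kappa+o_p(1)$. By (S.12), $\tilde D\zeta\to D\zeta$ uniformly in probability. Since $\kappa$ is arbitrary, the law of large numbers yields

$$
\mathcal A_n(\zeta_n,\zeta_n)=O_p(1),\qquad \mathbb P_n\left\{\frac{\tilde D\zeta_n}{\tilde V(\tilde m)}-\frac{h^*}{V(m)}\right\}^2=o_p(1). \tag{S.15}
$$

*Step 4: the expansion.* The normal equations of (2.5) give $\tau(\hat\eta)=\langle Y-\tilde m,\tilde D\zeta_n\rangle_n$. Subtracting $\tau(\eta_n)=\mathcal A_n(\zeta_n,\eta_n)$, we obtain

$$
\hat\tau-\tau(\theta)=\langle Y-m,\tilde D\zeta_n\rangle_n+\langle R_n,\tilde D\zeta_n\rangle_n-\lambda\langle\zeta_n,\eta_n\rangle_{\mathcal H}.
$$

The second term is $o_p(n^{-1/2})$. This follows from (S.13), (S.15), and Markov's inequality conditional on the first part of the sample. The third term is $O_p(\lambda^{1/2})=o_p(n^{-1/2})$, because $\|\eta_n\|_{\mathcal H}\le C$.

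The function $\zeta_n$ does not depend on the responses in the second part. A conditional variance calculation and (S.15) therefore replace the first term by $\mathbb P_n\{h^*(Y-m)/V(m)\}$, with error $o_p(n^{-1/2})$. Since $n_1/n\to0$, the stated expansion and limit follow.

In the exponential family, the path $\theta+c\eta$ with smooth $\eta\in\mathcal T$ stays in $\Theta$ for small $|c|$. Its score is $D\eta\,(Y-\mu)/V(\mu)$. The influence function $h^*(Y-\mu)/V(\mu)$ has covariance $\tau(\eta)$ with this score. It lies in the closure of these scores, and is orthogonal to scores for the law of $(X,U)$. It is thus the efficient influence function, and efficiency follows from van der Vaart (1998, Lemma 25.23). ∎

### S6. Proof of Proposition 2

By taking $\Theta_*$ dense enough, we can make $\|m_{\theta^{(0)}}-m\|_\sigma$ smaller than any given constant, with probability tending to one. For small $r_0$, Theorem 1 then gives $\theta\in\mathcal C\subset\Theta(\epsilon)$.

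Take $\vartheta=(g^a,\beta^a)$ and $\bar\vartheta=(g^b,\beta^b)$ in $\mathcal C$. For nonzero $x\in\mathcal X$, the two links differ by at most $2r_0$ on $x'\beta^{(0)}([0,1])$. Their derivatives therefore differ by $O(r_0^{1/2})$ within distance $O(r_0)$ of that interval. The linearization error is thus $x'(\beta^b-\beta^a)$ times a function of size $O(r_0^{1/2})$ with bounded Lipschitz norm. For small $r_0$, (S.1) and (3.2) yield

$$
\|m_{\bar\vartheta}-m_\vartheta-D_\vartheta(\bar\vartheta-\vartheta)\|_\sigma\le\tfrac1{10}\|m_{\bar\vartheta}-m_\vartheta\|_\sigma .
$$

This is the tangential cone condition of Hanke, Neubauer and Scherzer (1995).

Put $E_i=\|m_{\theta^{(i)}}-m\|_\sigma$ and $\check E=\|\check m-m\|_\sigma$. Because $\theta$ is feasible, the minimum at step $i$ is at most $\check E+E_i/10$. Hence

$$E_{i+1}\le2\check E+\frac{E_i}{10}+\frac{E_i+E_{i+1}}{10},$$

that is, $E_{i+1}\le(2E_i+20\check E)/9$. The last iterate has error at most $3\check E+O(1/n)=o_p(\delta)$. This replaces (S.11), which was the only use of (2.3). ∎
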